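\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\alph*),font=\normalfont\bfseries,leftmargin=1cm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\G}{\widetilde G}
\newcommand{\oa}{\overline\alpha}
\newcommand{\ua}{\underline\alpha}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\prox}[1]{\operatorname{prox}^p_{\gamma #1}}

\title{Inexact Descent via High-Order Moreau Envelopes:\\
A Short Convergence Proof for Difference-of-Convex Optimization}
\author{Claude}
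\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Kabgani, Zamani, and
Ahookhosh for inexact descent on a difference of high-order Moreau envelopes. It covers
both prescribed step-sizes and the nonmonotone Armijo rule. The required regularity of
an envelope is read off from one two-sided inequality. The nonmonotone rule is handled by
adding to the function values a partial sum of squared gradient norms that runs ahead of
the iteration by the length of the memory. The corrected values never exceed their recent
maximum, so the gradients are square summable and all cluster points are critical. The
argument uses only elementary convexity and calculus, and it dispenses with several of
the original hypotheses.

\medskip\noindent
\textbf{Keywords} Difference-of-convex optimization $\cdot$ High-order Moreau envelope
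$\cdot$ Inexact gradient $\cdot$ Nonmonotone line search

\smallskip\noindent
\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 65K05 $\cdot$ 49J52
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the difference-of-convex (DC) problem
\begin{equation}\label{eq:dc}
  \min_{x\in\R^n}\ \varphi(x):=g(x)-h(x)
\end{equation}
in the following setting, which remains in force throughout.

\begin{assumption}[Basic assumptions]\label{ass:basic}
The functions $g,h:\R^n\to\R\cup\{+\infty\}$ are proper, lower semicontinuous (lsc), and
convex. The parameters $p>1$ and $\gamma>0$ are fixed.
\end{assumption}

Hiriart-Urruty \cite{HU} proposed to smooth \eqref{eq:dc} by replacing $g$ and $h$ with
their Moreau envelopes. Gradient methods for the resulting function were developed in
\cite{SunSun,THP}. Kabgani, Zamani, and Ahookhosh \cite{KZA} replaced the quadratic kernel
by a $p$-th power. With
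\begin{equation}\label{eq:home}
  K(z):=\frac{\norm{z}^p}{p\gamma},\qquad
  \psi^p_\gamma(s):=\inf_{y\in\R^n}\{\psi(y)+K(s-y)\},
\end{equation}
their \emph{difference of high-order Moreau envelopes} (HOME-DC) is
\[
  F:=g^p_\gamma-h^p_\gamma .
\]
Their main result concerns an inexact descent algorithm (IDEA) for $F$ with $p\ge2$.
The gradients along the iterates tend to zero, and each cluster point is critical for $F$
and yields a stationary point of \eqref{eq:dc}. They state one version for prescribed
step-sizes \cite[Theorem~35 and Corollary~36]{KZA}. A second version
\cite[Theorem~38]{KZA} treats the line search of Grippo, Lampariello, and Lucidi
\cite{GLL}, and it also asserts square summability of the inexact gradients.

Apart from the usual one-step descent estimate, there are two things to prove. The first
is the regularity of $F$. In \cite{KZA}, differentiability is imported from \cite{KA}.
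Lipschitz continuity of the gradient is derived from that of the proximal map, which in
turn rests on the inequalities of Xu and Roach \cite{XR}.

The second is the passage from nonmonotone decrease to convergence. The line search
measures decrease against the largest of the last $m+1$ function values, so its
inequalities do not telescope. This point is not addressed in \cite{KZA}; see
Remark~\ref{rem:growth}. The classical remedy is a backward induction from the indices
where the maxima are attained; see \cite{GLL} and, for a recent version,
\cite[Lemma~3.7]{LMS}. It shows that the steps tend to zero, but does not give
summability. Closest to our argument is that of Dai \cite{Dai}, extended to composite
problems by Azmi and Bernreuther \cite[Lemmas~3--4 and Theorem~1]{AB}. There one shows
that the maxima are nonincreasing, selects one iteration in each block, and telescopes
along this subsequence. The other iterations are then recovered from the fact that one
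step increases the gradient norm by at most a constant factor. Jia and Wang
\cite[Proposition~5.1]{JW} instead bound each squared proximal gradient step by the drop
of the maximum over the next $m+1$ iterations. Merit functions for the max-type rule have
also been designed for direct search \cite{DTV}.

\subsection{Contribution}
We prove both versions of the convergence theorem in full, using no result from the works
above. The simplifications are as follows.
\begin{description}
\item[(i) Regularity from one inequality.] An envelope lies between an affine function
and a translate of $K$ that touch at a given point. This gives the gradient formula and
its Lipschitz continuity, without the Xu--Roach inequalities, the differentiability
theorem of \cite{KA}, or continuity of the proximal map. The idea is classical for the
quadratic kernel; see \cite{LL} and \cite[Lemma~6]{Bernard}. We only apply it to $K$.

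\item[(ii) Summability from a shifted partial sum.] We keep Dai's growth bound and replace
the rest of the nonmonotone analysis by a one-line comparison (Lemma~\ref{lem:shift}),
which we have not seen elsewhere. It bounds the whole series at once and absorbs summable
perturbations of the line search. No blocks, subsequences, or limits of the reference
values are needed.
\end{description}
The resulting theorem has weaker hypotheses than the original; see
Remark~\ref{rem:compare}.

\subsection{Organization}
Section~\ref{sec:prelim} lists the textbook facts that we use. Section~\ref{sec:home}
treats the envelopes, and Section~\ref{sec:idea} states and proves the convergence
theorem. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and
norm, $\Nz$ for the nonnegative integers, and $\partial$ for the convex subdifferential.
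A point $x$ is \emph{DC-stationary} if $\partial g(x)\cap\partial h(x)\ne\emptyset$.

The kernel $K$ is strictly convex and differentiable, so $\nabla K$ is injective. For
$p\ge2$, it is twice continuously differentiable. We use two further standard facts.
Every proper lsc convex function has an affine minorant. If $f$ is differentiable and
$\nabla f$ is $\ell$-Lipschitz on the segment $[s,t]$, then integration along the segment
gives
\begin{equation}\label{eq:taylor}
  f(t)\le f(s)+\inner{\nabla f(s)}{t-s}+\frac{\ell}{2}\norm{t-s}^2 .
\end{equation}

\section{HOME-DC: Regularity and Critical Points}\label{sec:home}

We begin with a single envelope.

\begin{lemma}[Gradient of a high-order envelope]\label{lem:env}
Let $\psi:\R^n\to\R\cup\{+\infty\}$ be proper, lsc, and convex. For each $s\in\R^n$, the
infimum in \eqref{eq:home} is attained at a unique point $x=:\prox{\psi}(s)$. The function
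$\psi^p_\gamma$ is differentiable, with
\begin{equation}\label{eq:grad}
  \nabla\psi^p_\gamma(s)=\nabla K(s-x)\in\partial\psi(x).
\end{equation}
If $p\ge2$, then $\nabla\psi^p_\gamma$ is Lipschitz on every bounded set.
\end{lemma}

\begin{proof}
Fix $y_0$ with $\psi(y_0)<+\infty$. Since $\psi$ has an affine minorant and $K$ grows
superlinearly, the points $y$ with $\psi(y)+K(s-y)\le\psi(y_0)+K(s-y_0)$ stay in a bounded
set when $s$ does. By lower semicontinuity and strict convexity, there is a unique
minimizer $x$, and it stays bounded when $s$ does.

Put $\xi_s:=\nabla K(s-x)$. For $\psi(y)<+\infty$ and $\tau\in(0,1)$, comparison of $x$
with $x+\tau(y-x)$ and convexity of $\psi$ give
\[
  0\le\tau\bigl(\psi(y)-\psi(x)\bigr)+K\bigl(s-x-\tau(y-x)\bigr)-K(s-x).
\]
Dividing by $\tau$ and letting $\tau\downarrow0$, we get $\xi_s\in\partial\psi(x)$. Now add
the subgradient inequalities of $\psi$ at $x$ and of $K$ at $s-x$ to obtain
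\[
  \psi(y)+K(t-y)\ge\psi^p_\gamma(s)+\inner{\xi_s}{t-s},\qquad\forall y,t\in\R^n .
\]
On the other hand, $\psi^p_\gamma(t)\le\psi(x)+K(t-x)$. Hence the remainder
$R(s,t):=\psi^p_\gamma(t)-\psi^p_\gamma(s)-\inner{\xi_s}{t-s}$ satisfies
\begin{equation}\label{eq:sandwich}
  0\le R(s,t)\le K(t-x)-K(s-x)-\inner{\nabla K(s-x)}{t-s}.
\end{equation}
The right-hand side is $o(\norm{t-s})$ as $t\to s$, which proves \eqref{eq:grad}.

Let $p\ge2$ and $r>0$. Since $\nabla^2K$ and $\prox{\psi}$ are bounded on bounded sets,
\eqref{eq:sandwich} gives a constant $\Lambda$ with $R(s,t)\le\Lambda\norm{t-s}^2$ whenever
$\norm{s},\norm{t}\le3r$. For $\norm{s},\norm{t}\le r$ and $\norm{w}=\norm{t-s}$, this
bound and $R\ge0$ yield
\[
  \inner{\xi_t-\xi_s}{w}=R(s,t+w)-R(s,t)-R(t,t+w)\le4\Lambda\norm{t-s}^2 .
\]
Maximizing over $w$ gives $\norm{\xi_t-\xi_s}\le4\Lambda\norm{t-s}$.
\end{proof}

\begin{corollary}[Regularity and critical points of HOME-DC]\label{cor:crit}
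The function $F$ is differentiable, and for $p\ge2$ its gradient is Lipschitz on every
bounded set. If $\nabla F(s)=0$, then $\prox{g}(s)=\prox{h}(s)$, and this point is
DC-stationary.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:env} to $g$ and $h$. With $v:=\prox{g}(s)$ and $u:=\prox{h}(s)$, we
have $\nabla F(s)=\nabla K(s-v)-\nabla K(s-u)$. If this vanishes, then $u=v$ by
injectivity, and $\nabla K(s-u)\in\partial g(u)\cap\partial h(u)$ by \eqref{eq:grad}.
\end{proof}

\section{IDEA: Convergence via Shifted Partial Sums}\label{sec:idea}

\subsection{The Method and Its Step-Size Rules}

At the iterate $s^k$, IDEA computes approximations $\widetilde v^k$ of $\prox{g}(s^k)$ and
$\widetilde u^k$ of $\prox{h}(s^k)$. They determine an inexact gradient and its error,
\[
  \G_k:=\nabla K(s^k-\widetilde v^k)-\nabla K(s^k-\widetilde u^k),\qquad
  e^k:=\G_k-\nabla F(s^k).
\]
The method then selects a direction $d^k$ and a step-size $\alpha_k>0$, and moves to
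\[
  s^{k+1}:=s^k+\alpha_kd^k .
\]
As in \cite{KZA}, we consider an infinite sequence of iterates with the following
properties.

\begin{assumption}[Directions and iterates]\label{ass:idea}
We have $p\ge2$, all $s^k$ lie in a bounded convex set $\mathcal B$, and there are
$\sigma,\kappa>0$ such that
\begin{equation}\label{eq:dir}
  \inner{\G_k}{d^k}\le-\sigma\norm{\G_k}^2,\qquad
  \norm{d^k}\le\kappa\norm{\G_k},\qquad\forall k\in\Nz .
\end{equation}
\end{assumption}

By Corollary~\ref{cor:crit}, $F$ and $\nabla F$ are bounded on $\mathcal B$, and $\nabla F$
is Lipschitz there. Let $L>0$ be any Lipschitz constant of $\nabla F$ on $\mathcal B$. The
two step-size rules, each with its accuracy requirement, are the following.

\begin{description}
\item[(P) Prescribed step-sizes.] There are constants with
$0<\ua\le\alpha_k\le\oa<2\sigma/(L\kappa^2)$ for all $k$, and $\sum_k\norm{e^k}^2<+\infty$.

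\item[(N) Nonmonotone Armijo rule.] Fix $\rho,\beta\in(0,1)$, $\oa>0$, $m\in\Nz$, and a
summable sequence $\delta_k\ge0$. The step-size $\alpha_k$ is the first $\alpha$ among
$\oa,\beta\oa,\beta^2\oa,\dots$ for which
\begin{equation}\label{eq:armijo}
  F(s^k+\alpha d^k)\le M_k+\rho\alpha\inner{\G_k}{d^k}+\delta_k,\qquad
  M_k:=\max_{0\le j\le\min\{m,k\}}F(s^{k-j}).
\end{equation}
Moreover, $\norm{e^k}\le\eta\norm{\G_k}$ for all large $k$, where
$0\le\eta<(1-\rho)\sigma/\kappa$.
\end{description}

\subsection{Convergence Analysis}

The maximum in \eqref{eq:armijo} may refer to an iterate that is $m$ steps old. To
compensate, we let the partial sums run $m$ steps ahead.

\begin{lemma}[Shifted partial sums]\label{lem:shift}
Let $m\in\Nz$, let $\{f_k\}\subset\R$ be bounded from below, and let $a_k,\delta_k\ge0$
with $\sum_k\delta_k<+\infty$. Suppose that, for some $k_0\ge m$,
\begin{equation}\label{eq:ahead}
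  f_{k+1}+(a_k+\dots+a_{k+m})\le\max_{k-m\le j\le k}f_j+\delta_k,\qquad\forall k\ge k_0 .
\end{equation}
Then $\sum_ka_k<+\infty$.
\end{lemma}

\begin{proof}
Set $W_k:=f_k+\sum_{i<k+m}a_i-\sum_{i<k}\delta_i$. Let $k\ge k_0$, and let $j$ attain the
maximum in \eqref{eq:ahead}. Since $j\le k\le j+m$,
\[
  W_{k+1}\le f_j+\sum_{i<k}a_i-\sum_{i<k}\delta_i\le W_j .
\]
By induction, no $W_k$ exceeds $\max\{W_0,\dots,W_{k_0}\}$. Since
$f_k-\sum_{i<k}\delta_i$ is bounded from below, the partial sums of $\{a_k\}$ are bounded.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}[Asymptotic stationarity of IDEA]\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:idea} hold, together with \textup{(P)} or
\textup{(N)}.
\begin{enumerate}
\item Under \textup{(N)}, there is $\alpha_{\min}>0$ such that, for all large $k$, the
backtracking terminates with $\alpha_k\ge\alpha_{\min}$.
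\item The sequences $\{\norm{\G_k}\}$, $\{\norm{e^k}\}$, and $\{\norm{\nabla F(s^k)}\}$ are
square summable. In particular, they tend to zero.
\item If $\overline s$ is a cluster point of $\{s^k\}$, then $\nabla F(\overline s)=0$, and
$\prox{g}(\overline s)=\prox{h}(\overline s)$ is DC-stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\alpha>0$ and $\nabla F$ is $\ell$-Lipschitz on $[s^k,s^k+\alpha d^k]$, then
\eqref{eq:taylor} and \eqref{eq:dir} give
\begin{equation}\label{eq:step}
  F(s^k+\alpha d^k)\le F(s^k)+\alpha\inner{\G_k}{d^k}
  +\alpha\kappa\norm{e^k}\norm{\G_k}+\frac{\ell\alpha^2\kappa^2}{2}\norm{\G_k}^2 .
\end{equation}

\noindent\textbf{(a)} We may assume $\eta<1$. Indeed, \eqref{eq:dir} forces
$\sigma\le\kappa$ unless all $\G_k$ vanish, and in that case we may take $\eta=0$. For all
large $k$,
\begin{equation}\label{eq:equiv}
  (1-\eta)\norm{\G_k}\le\norm{\nabla F(s^k)}\le(1+\eta)\norm{\G_k}.
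\end{equation}
Thus $\{\G_k\}$ and $\{d^k\}$ are bounded, and a single ball contains all the segments
$[s^k,s^k+\oa d^k]$. By Corollary~\ref{cor:crit}, $\nabla F$ has a Lipschitz constant
$\ell>0$ on this ball. For large $k$ and any trial step-size
\[
  \alpha\le\widehat\alpha:=\frac{2\bigl((1-\rho)\sigma-\eta\kappa\bigr)}{\ell\kappa^2},
\]
the last two terms of \eqref{eq:step} add up to at most
$(1-\rho)\alpha\sigma\norm{\G_k}^2\le-(1-\rho)\alpha\inner{\G_k}{d^k}$. Since
$F(s^k)\le M_k$, such an $\alpha$ satisfies \eqref{eq:armijo}. The backtracking therefore
stops with $\alpha_k\ge\alpha_{\min}:=\min\{\oa,\beta\widehat\alpha\}$.

\smallskip\noindent\textbf{(b)} Under either rule, it suffices to show that
$\sum_k\norm{\G_k}^2<+\infty$. The other two claims then follow from the accuracy
requirement and $\nabla F(s^k)=\G_k-e^k$.

Under (P), put $\mu:=\sigma-L\oa\kappa^2/2>0$. We use \eqref{eq:step} with $\ell=L$ and the
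inequality
$\kappa\norm{e^k}\norm{\G_k}\le\frac{\mu}{2}\norm{\G_k}^2+\frac{\kappa^2}{2\mu}\norm{e^k}^2$
to get
\[
  F(s^{k+1})+\frac{\ua\mu}{2}\norm{\G_k}^2\le F(s^k)+\frac{\oa\kappa^2}{2\mu}\norm{e^k}^2 .
\]
Lemma~\ref{lem:shift} with $m=0$ gives the claim.

Under (N), put $c:=\rho\sigma\alpha_{\min}$. For all large $k$, Assertion~(a) and
\eqref{eq:armijo} give
\begin{equation}\label{eq:decrease}
  F(s^{k+1})+c\norm{\G_k}^2\le M_k+\delta_k .
\end{equation}
Also, $\norm{\nabla F(s^{k+1})}\le\norm{\nabla F(s^k)}+L\oa\kappa\norm{\G_k}$, so
\eqref{eq:equiv} gives
\begin{equation}\label{eq:growth}
  \norm{\G_{k+1}}\le C\norm{\G_k},\qquad C:=\frac{1+\eta+L\oa\kappa}{1-\eta}.
\end{equation}
Hence the numbers $a_k:=c\norm{\G_k}^2/\sum_{i=0}^mC^{2i}$ satisfy
$a_k+\dots+a_{k+m}\le c\norm{\G_k}^2$ for all large $k$. By \eqref{eq:decrease},
Lemma~\ref{lem:shift} applies with $f_k=F(s^k)$ and gives the claim.

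\smallskip\noindent\textbf{(c)} Since $\nabla F$ is continuous, Assertion~(b) gives
$\nabla F(\overline s)=0$. Now apply Corollary~\ref{cor:crit}.
\end{proof}

The two remarks below compare this with \cite{KZA} and are not part of the proof.

\begin{remark}[Relation with the original statements]\label{rem:compare}
Case (P) contains \cite[Theorem~35 and Corollary~36]{KZA}. Those results require
$\oa<\sigma/(L\kappa^2)$, which is half of our range. They also assume that $F(s^k)$ and a
sequence of reference values have a common limit, and they conclude that the gradients
tend to zero rather than that they are square summable.

Case (N) contains all four assertions of \cite[Theorem~38]{KZA}. Square summability of the
errors is a hypothesis there and a conclusion here. In neither case do we assume that
\eqref{eq:dc} has a minimizer or that $F$ is bounded from below on $\R^n$. The estimate
\eqref{eq:step}, its use under (P), and the threshold $\widehat\alpha$ are standard and
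also appear in \cite{KZA}. We take $\ell$ on a ball containing the trial segments because
rejected trial points need not lie in $\mathcal B$.
\end{remark}

\begin{remark}[Role of the growth bound]\label{rem:growth}
The proof of \cite[Theorem~38(c)]{KZA} passes directly from \eqref{eq:decrease} to
$\sum_k\norm{\G_k}^2<+\infty$. For $m\ge1$, that inequality alone is not sufficient. To see
this, let $f_k=b_k=1$ for even $k$ and $f_k=b_k=0$ for odd $k$. Then $\{f_k\}$ is bounded
and $f_{k+1}+b_k=\max\{f_{k-1},f_k\}$ for all $k\ge1$, but $b_k\not\to0$. The bound
\eqref{eq:growth} and Lemma~\ref{lem:shift} supply the missing step.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved the convergence theorem for IDEA, under both step-size rules, from the usual
one-step estimates and two elementary observations. Inequality \eqref{eq:sandwich}
transfers smoothness from the kernel to the envelope. Shifting a partial sum by the memory
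length turns the nonmonotone Armijo test into a bound on the whole series of squared
gradient norms. Assertions (a) and (b) of Theorem~\ref{thm:main} use nothing else about
HOME-DC, so they hold for every function whose gradient is Lipschitz on bounded sets.

\end{document}
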